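\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,array,enumitem,geometry}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\bp}{\mathbf{p}}

\title{Quantile Relabelling and Shape Inference\\ for Panel Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the incidental parameter problem of fixed-effects quantile
regression only relabels quantiles. In the linear quantile model with one
regressor and latent ranks that are independent over time, the estimand at
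level $\tau$ equals $\beta\{\phi(\tau)\}$, where $\beta$ is the true slope
curve and $\phi$ is non-decreasing. This is exact for every $T\geq2$, for
arbitrary regressor paths and for individual-specific outcome
distributions. The bias therefore cannot produce a sign that the true curve
never takes, add a turning point or increase the total variation. Among
complete systems of rank-score equations, fixed-effects quantile regression
is the finest with this property: every other such system is a further
relabelling of it. The split-panel jackknife lacks the property. We obtain
finite-sample tests of sign, monotonicity and heterogeneity for all $n$ and
$T$, and convergence to the relabelled curve at rate $\sqrt{nT}$ with no
restriction on $n/T$. Serial dependence can reverse the order of the labels.
\end{abstract}

\section{Introduction}

The main product of a quantile regression (Koenker and Bassett, 1978) is a
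curve, the slope plotted against the quantile level. Its readers ask whether
the effect is positive throughout, whether it rises across quantiles and how
much it varies. With panel data, the curve is often computed by the
fixed-effects quantile regression (FEQR) of Koenker (2004), which fits an
intercept to each of $n$ individuals from $T$ observations. When $T$ is
small, the points of this curve are in general biased, and it is unclear which
of its features can be believed.

The bias has mostly been studied one quantile at a time and for large $T$.
Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) give
conditions under which it is negligible, and Galvao and Kato (2016) derive it
for a smoothed estimator. Chiang and Wu (2026) and Arellano, Higgins and
Weidner (2026) obtain its leading term for the original estimator from an
exact formula for the mean of the profiled score. In the heteroskedastic
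examples of Chiang and Wu with independent periods, this term always pulls
the slope towards its value at the median. Their exact formula, which holds at
every $T$, invites a question about the whole curve: \emph{can the incidental
parameter problem create a shape that is not there?}

In this paper, we show that, with one regressor and independence over time,
it cannot. We make three contributions. First, if $\beta$ is the true slope
curve and $\beta_T$ the FEQR estimand, then
\[
 \beta_T(\tau)=\beta\{\phi(\tau)\}\quad\text{for a non-decreasing function }\phi .
\]
FEQR reports true quantile slopes in their true order. It may attach them to
the wrong levels, and it may skip some of them. The statement holds for every
$T\geq2$. The regressor may trend, persist or switch on at staggered dates,
every individual may have its own outcome distribution, and no moments or
densities are required.

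Second, we determine which other estimators share this property. A complete
system of rank-score equations has it if and only if its coefficient matrix is
totally non-negative, and its estimands are then a relabelling of the FEQR
curve itself. In this class, the smoothing across quantiles that causes the
$T^{-1}$ bias cannot be reduced without losing the property. The split-panel
jackknife of Dhaene and Jochmans (2015) does lose it: for every even $T\geq4$,
its estimand can be negative when all quantile slopes are positive.

Third, questions about shape are unaffected by relabelling, so they can be
answered without bias correction. We construct intervals through which the
true curve passes, in order, with a guaranteed probability for every $n$ and
$T$. Table~\ref{tab:lit} places the results beside the existing theory.

\begin{table}[t]
\centering\small
\caption{What is known about the unsmoothed FEQR slope}\label{tab:lit}
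\medskip
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.31\textwidth}
>{\raggedright\arraybackslash}p{.28\textwidth}
>{\raggedright\arraybackslash}p{.34\textwidth}@{}}
\toprule
Reference & Setting & Conclusion\\
\midrule
Galvao, Gu and Volgushev (2020) & One quantile; $n(\log T)^2/T\to0$
 & Centred normal limit\\
Chiang and Wu (2026); Arellano, Higgins and Weidner (2026)
 & One quantile; up to $n=o(T^3)$ & Normal approximation with a $T^{-1}$ bias\\
Arellano, Higgins and Weidner (2026) & Constant slope curve; any $T$
 & No bias\\
This paper & Any continuous slope curve; any $n$ and $T$
 & The estimand is the true curve, monotonically relabelled\\
\bottomrule
\end{tabular}

\smallskip
\parbox{\textwidth}{\footnotesize All rows refer to independence over time.
The first three allow several regressors and take the observations to be
identically distributed over time. The last has one regressor with an
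arbitrary path.}
\end{table}

The closest work is that of Chiang and Wu (2026, Lemma~C.1) and Arellano,
Higgins and Weidner (2026, Theorem~2). For observations that are independent
and identically distributed (i.i.d.) over time, both express the mean score as
an average of population scores under a beta mixture. Arellano, Higgins and
Weidner also give an exact representation without identical distributions,
prove that a constant slope curve is estimated without bias, and interpret the
leading bias term. Graham, Hahn and Powell (2009) treat $T=2$. To our
knowledge, no exact restriction on the shape of a non-constant FEQR curve was
known. Rosen (2012) and Khan and Tamer (2026b) study identified sets for fixed
$T$, and Khan and Tamer (2026a) estimate a slope that is constant across
quantiles. We instead ask what a standard estimator estimates, as Angrist,
Chernozhukov and Fern\'andez-Val (2006) do for misspecified quantile
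regression and de Chaisemartin and D'Haultf{\oe}uille (2020) for two-way fixed
effects.

Beta kernels are known not to increase the number of sign changes of a
function (Schoenberg, 1959; Karlin, 1968). In the i.i.d.\ case, this fact and
the beta formula bound how often $\beta_T$ crosses any one level. Our theorem
has to compare different levels and to cover designs in which the beta formula
fails. We do so with a pathwise identity for the score and a sign lemma for
Poisson--binomial probabilities (Remark~\ref{rem:outline}).

Section~\ref{sec:model} defines the estimand and Section~\ref{sec:theory}
states the main theorem. Section~\ref{sec:inference} treats bias correction
and inference, Section~\ref{sec:dep} considers serial dependence, and
Section~\ref{sec:concl} concludes. The Appendix gives a closed-form example
and all proofs.

\subsection*{Notation}

A finite sequence $b_1,\ldots,b_m$ is \emph{traced by} a function $f$ on
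$(0,1)$ if $b_l=f(v_l)$ for some $0<v_1\leq\cdots\leq v_m<1$. A matrix is
\emph{totally non-negative} if all its minors are non-negative. We write
$\ind(\cdot)$ for an indicator, $\rho_\tau(u)=u\{\tau-\ind(u\leq0)\}$ for the
check function, and
\[
 \kappa_j(v)=(T-1)\binom{T-2}{j-1}v^{j-1}(1-v)^{T-1-j},\qquad j=1,\ldots,T-1,
\]
for the $\operatorname{Beta}(j,T-j)$ density. For $\bp\in[0,1]^N$,
$\pi_k(\bp)$ is the probability of exactly $k$ successes in $N$ independent
trials with success probabilities $\bp$.

\section{Model, Estimator and Assumptions}\label{sec:model}

\subsection{Model and Estimator}

For $i=1,\ldots,n$ and $t=1,\ldots,T$, with $n\geq1$ and $T\geq2$, let
\begin{equation}\label{eq:model}
 y_{it}=Q_{it}(U_{it}),\qquad Q_{it}(v)=\alpha_i(v)+x_{it}\beta(v),
\end{equation}
where $x_{it}$ is a scalar and $U_{it}\in(0,1)$ is a latent rank. We condition
on the regressors and on the functions $\alpha_i$, which may be related in any
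way. The FEQR slope $\widehat\beta(\tau)$ is any measurable minimiser of the
convex function
\[
 \mathbb M(b;\tau)=\sum_{i=1}^n\min_{a\in\R}\sum_{t=1}^T
 \rho_\tau(y_{it}-x_{it}b-a).
\]

\subsection{Assumptions}

\begin{assumption}[Linear quantiles]\label{ass:lin}
The functions $\beta$ and $\alpha_i$ are continuous on $(0,1)$, every $Q_{it}$
is strictly increasing, and $x_{is}\neq x_{it}$ for some $i$, $s$ and $t$.
\end{assumption}

\begin{assumption}[Sampling]\label{ass:iid}
The $U_{it}$ are independent and uniform on $(0,1)$.
\end{assumption}

Thus $Q_{it}$ is the quantile function of $y_{it}$. Linearity is imposed at
all quantiles, as a question about the whole curve requires, whereas Chiang
and Wu (2026) need it at one. Assumption~\ref{ass:iid} makes the regressor
strictly exogenous but leaves its path free. Independence across individuals
is used only in Section~\ref{sec:band}.

\subsection{Rank Scores and the Estimand}

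Let $J_{ij}(b)$ be the set of the $j$ periods in which the residual
$R_{it}(b)=y_{it}-x_{it}b$ is smallest. In a tie, the period with the larger
regressor comes first, and then the earlier period. With $\bar x_i$ the time
average of $x_{it}$, put
\[
 S_{ij}(b)=\sum_{t\in J_{ij}(b)}(\bar x_i-x_{it}),\qquad
 S_j(b)=\sum_{i=1}^nS_{ij}(b),\qquad g_j(b)=\E S_j(b),
\]
so that $S_0=S_T=0$. Write $T\tau=j+r$ with $j$ an integer and $0\leq r<1$.
The $(j+1)$th smallest residual is an optimal intercept, and hence the right
derivative of $\mathbb M(\cdot;\tau)$ is $-S(\cdot;\tau)$, where
\[
 S(b;\tau)=(1-r)S_j(b)+rS_{j+1}(b).
\]
Up to scaling, this is the profiled score of Chiang and Wu (2026).

The \emph{FEQR estimand} $\beta_T(\tau)$ is the zero of
$b\mapsto\E S(b;\tau)$; we suppress its dependence on the $n$ individuals. By
Lemma~\ref{lem:zero}, it exists, is unique and is continuous in $\tau$. It is
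constant on $(0,1/T]$ and on $[1-1/T,1)$, and monotone between consecutive
multiples of $1/T$.

\section{Exact Theory}\label{sec:theory}

\begin{theorem}[Relabelling]\label{thm:main}
Under Assumptions~\ref{ass:lin} and~\ref{ass:iid}, there is a non-decreasing
function $\phi:(0,1)\to(0,1)$ such that
\[
 \beta_T(\tau)=\beta\{\phi(\tau)\}\qquad\text{for every }\tau\in(0,1).
\]
\end{theorem}

The function $\phi$ is non-random and depends on $T$, $\beta$, the regressor
paths and the $\alpha_i$. Appendix~\ref{app:example} computes it in an
example. The theorem also describes fixed-$T$ limits under random sampling.
Suppose that the pairs of regressor path and function $\alpha_i$ are i.i.d.\
over $i$ and independent of the ranks, that $\E|x_{it}|<\infty$, and that the
regressor varies over time with positive probability. The proof then applies
with an expectation in place of the sum over $i$. The law of large numbers at
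$\beta_T(\tau)\pm\epsilon$ and the monotonicity of the score give
$\widehat\beta(\tau)\to\beta\{\phi(\tau)\}$ almost surely as $n\to\infty$.

\begin{corollary}[Shape preservation]\label{cor:shape}
Under Assumptions~\ref{ass:lin} and~\ref{ass:iid}:
\begin{enumerate}[label=(\roman*)]
\item every value of $\beta_T$ is a value of $\beta$;
\item for every $b$, $\beta_T-b$ has no more sign changes than $\beta-b$;
\item if $\beta$ is non-decreasing or non-increasing, so is $\beta_T$, and if
$(0,1)$ splits into $m$ intervals on which $\beta$ is monotone, it splits into
at most $m$ intervals on which $\beta_T$ is monotone;
\item the total variation of $\beta_T$ is at most that of $\beta$.
\end{enumerate}
\end{corollary}

Each part is immediate from the monotonicity of $\phi$. The next result shows
that the values of $\beta$ and their order imply nothing more about the
estimands at the levels $j/T$.

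\begin{proposition}[Sharpness]\label{prop:sharp}
Let $f$ be Lipschitz on $[0,1]$, let $0<v_1<\cdots<v_{T-1}<1$ and let
$\epsilon>0$. There are an increasing bijection $\psi$ of $[0,1]$ and a panel
satisfying Assumptions~\ref{ass:lin} and~\ref{ass:iid}, with
$\beta=f\circ\psi$, in which $|\beta_T(j/T)-f(v_j)|<\epsilon$ for
$j=1,\ldots,T-1$.
\end{proposition}

The guarantee is therefore one-sided. Variation in the FEQR estimand is real,
but a nearly flat estimand does not show that the true curve is nearly flat.

\begin{remark}[Comparison with the large-$T$ theory]
Let $\beta$ be strictly monotone with $\beta'(\tau)\neq0$. An expansion
$\beta_T(\tau)=\beta(\tau)+B/T+o(T^{-1})$, of the kind derived by Chiang and
Wu (2026), then says that $\phi(\tau)=\tau+B/\{T\beta'(\tau)\}+o(T^{-1})$.
Their constant measures the displacement of the label in long panels with
smooth densities. Theorem~\ref{thm:main} says that a displacement is all that
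ever occurs. \hfill$\lozenge$
\end{remark}

\begin{remark}[Outline of the argument]\label{rem:outline}
\emph{A pathwise identity.} As for any rank score (Jaeckel, 1972), $S_{ij}(b)$
jumps only at slopes of lines through two observations, here those with
exactly $j-1$ observations below them. At the random slope $\beta(V)$, with
$V$ between the $j$th and $(j+1)$th latent ranks, the $j$ smallest residuals
belong to the $j$ smallest ranks, so that the score has mean zero. Counting the
jumps between $\beta(V)$ and $b$ writes $g_j(b)$ as a mixture of terms
$\pi_{j-1}(\bp)\chi(b)$. The function $\chi$ is non-increasing, does not
depend on $j$, and vanishes at $\beta(v)$ for every $v$ between the entries of
$\bp$ (Lemma~\ref{lem:identity}).

\emph{A sign certificate.} If the theorem failed, some zigzag
$b_l=\beta_T(j_l/T)$, $l=1,\ldots,m$, would not be traced by $\beta$. Following
it as far as possible cuts $(0,1)$ into $m$ blocks. We take the combination of
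$m$ binomial probabilities that changes sign at the cuts. Lemma~\ref{lem:sign}
controls the signs of this combination and of its partial sums when the
success probabilities are unequal. Summation by parts then shows that a
combination of the numbers $g_{j_l}(b_l)$ is positive, although each is zero.
\hfill$\lozenge$
\end{remark}

\begin{remark}[Controls and unbalanced panels]\label{rem:controls}
Theorem~\ref{thm:main} concerns means, so the units may overlap. With discrete
controls or unequal lengths, it therefore applies to FEQR run on all subsets
of a common size $T_0\geq2$ within each individual-by-control cell, with one
intercept per subset. Controls that only shift location, such as additive time
effects, can be subtracted first: given finite means and the usual rank
condition, the within regression identifies their coefficients for fixed $T$.

The theorem does not hold coordinate by coordinate for a joint fit of two
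regressors. Let $\beta_1\equiv0$, and let two individuals have regressors
$(0,1)$ and $(1,1)$ in the first period and $(0,0)$ afterwards. The criterion
separates into functions of $b_2$ and $b_1+b_2$. For Lipschitz $\beta_2$ and
any $u,u'$, Lemma~\ref{lem:steep} gives $\alpha_1$ and $\alpha_2$ for which
the estimand of $\beta_1$ is arbitrarily close to $\beta_2(u')-\beta_2(u)$.
This resembles the contamination bias of least squares (Goldsmith-Pinkham,
Hull and Koles\'ar, 2024). \hfill$\lozenge$
\end{remark}

\section{Bias Correction and Inference}\label{sec:inference}

\subsection{Which Corrections Preserve Shape}

By summation by parts, a linear rank statistic
$\sum_{i,t}(x_{it}-\bar x_i)\,a\{\operatorname{rank}R_{it}(b)\}$, with ranks
taken within individuals, equals $\sum_j\{a(j+1)-a(j)\}S_j(b)$. Arellano,
Higgins and Weidner (2026) use rank weights of this kind to remove the leading
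bias. A \emph{complete rank-score system} consists of the equations
\[
 \sum_{j=1}^{T-1}\Lambda_{kj}S_j(b)=0,\qquad k=1,\ldots,T-1,
\]
for a non-singular matrix $\Lambda$. We normalise the first non-zero entry of
each row to be positive. FEQR at the levels $j/T$ is the case $\Lambda=I$. We
call $\Lambda$ \emph{faithful} if, in every $T$-period panel satisfying
Assumptions~\ref{ass:lin} and~\ref{ass:iid}, each
$\tilde g_k=\sum_j\Lambda_{kj}g_j$ has a zero and every choice of zeros
$\tilde b_1,\ldots,\tilde b_{T-1}$ is traced by $\beta$.

\begin{theorem}[FEQR is the finest faithful system]\label{thm:finest}
A complete rank-score system is faithful if and only if $\Lambda$ is totally
non-negative. In that case, the zeros $\tilde b_1,\ldots,\tilde b_{T-1}$ are
unique and are traced by the FEQR curve $\beta_T$.
\end{theorem}

A faithful system can thus never recover a peak, a sign or an amount of
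variation that FEQR has lost. Nor can it smooth less.

\begin{corollary}[The cost of preserving shape]\label{cor:cost}
Rescale a row of a faithful $\Lambda$ to sum to one. Then
$\tilde\kappa_k=\sum_j\Lambda_{kj}\kappa_j$ is a probability density. If its
mean is $\tau$ and $r$ is the fractional part of $T\tau$, its variance is at
least
\[
 \frac{\tau(1-\tau)}{T+1}+\frac{r(1-r)}{T(T+1)},
\]
the value attained by FEQR at level $\tau$.
\end{corollary}

The bound is the variance of the beta mixture from which Chiang and Wu (2026)
derive the $T^{-1}$ bias. In the limit of Lemma~\ref{lem:steep}, with
$\beta(v)=v^2$ and $w\equiv1$, the variance of $\tilde\kappa_k$ is exactly the
bias.

The split-panel jackknife combines estimates rather than equations, and so
needs a separate statement. Its estimand is $2\beta_T(\tau)$ minus the average
of the FEQR estimands in the first and the last $T/2$ periods.

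\begin{proposition}[Sign reversal by the jackknife]\label{prop:spj}
For every even $T\geq4$ and $\tau\in(0,1)$, there is a panel satisfying
Assumptions~\ref{ass:lin} and~\ref{ass:iid} in which $\beta$ is positive and
strictly monotone and the split-panel estimand at $\tau$ is negative.
\end{proposition}

For instance, with $\beta(v)=v^2$, $T=4$ and $\tau=1/4$, the split-panel
estimand can be arbitrarily close to $-2/15$. This is compatible with the
large-$T$ validity of the jackknife, which remains appropriate when the target
is $\beta(\tau)$ at a given $\tau$ in a long panel.

\subsection{Finite-Sample Inference}\label{sec:band}

For $\delta\in(0,1)$, let
\[
 D^2=\sum_{i,t}\max_s(x_{it}-x_{is})^2,\qquad
 c_\delta=D\sqrt{\tfrac12\log\{2(T-1)/\delta\}},
\]
and define the possibly infinite endpoints
$\underline b_j=\inf\{b:S_j(b)\leq c_\delta\}$ and
$\overline b_j=\sup\{b:S_j(b)\geq-c_\delta\}$. Since $S_j$ is non-increasing,
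they can be found by bisection.

\begin{theorem}[Ordered confidence intervals]\label{thm:band}
Under Assumptions~\ref{ass:lin} and~\ref{ass:iid}, for all $n\geq1$ and
$T\geq2$,
\[
 \Prb\bigl[\underline b_j\leq\beta\{\phi(j/T)\}\leq\overline b_j
 \text{ for }j=1,\ldots,T-1\bigr]\geq1-\delta .
\]
\end{theorem}

On this one event, all of the following conclusions about the true curve are
correct. If some $\overline b_j<0$, then $\beta$ is negative somewhere. If
$\underline b_j>\overline b_k$ for some $j<k$, then $\beta$ is not
non-decreasing. The total variation of $\beta$ is at least the minimum of
$\sum_j|b_{j+1}-b_j|$ over $b_j\in[\underline b_j,\overline b_j]$. These are
one-sided inferences in the sense of Donoho (1988). The idea of inferring shape
from a smoothed curve without removing its bias is that of Chaudhuri and Marron
(2000); here the smoothing is done by the incidental parameters. The intervals
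are conservative, and the next result bounds their length.

\begin{assumption}[Bounds]\label{ass:rate}
There are constants $M$, $a_1,\ldots,a_n$ and $c_K>0$, $K>0$, such that
$|x_{it}|\leq M$, $\sum_{i,t}(x_{it}-\bar x_i)^2\geq nT/M$ and
$\E|y_{it}-a_i|\leq M$, and each $y_{it}-a_i$ has a density that is at most
$M$ everywhere and at least $c_K$ on $[-K,K]$ for every $K$.
\end{assumption}

\begin{theorem}[Rates without a growth condition]\label{thm:rate}
Let Assumptions~\ref{ass:lin}--\ref{ass:rate} hold and let
$\epsilon\in(0,1/2)$. There are $c,C>0$, depending only on $\epsilon$, $M$ and
$(c_K)_K$, such that, for all $n\geq1$, $T\geq2$,
$\tau\in[\epsilon,1-\epsilon]$ and $u\in(0,1]$,
\[
 \Prb\bigl[|\widehat\beta(\tau)-\beta\{\phi(\tau)\}|>u\bigr]\leq2e^{-cnTu^2}.
\]
If $\eta=C\{\log(2T/\delta)/(nT)\}^{1/2}\leq1$, then, with probability at least
$1-\delta$, every interval $[\underline b_j,\overline b_j]$ with
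$\epsilon\leq j/T\leq1-\epsilon$ lies within $\eta$ of $\beta\{\phi(j/T)\}$.
\end{theorem}

No derivative of a density is assumed, and $T$ may stay fixed.

\section{Serially Dependent Panels}\label{sec:dep}

Theorem~\ref{thm:main} says that FEQR reports true values and that it reports
them in order. The first claim is robust to serial dependence, apart from the
endpoints of the range. The second is not.

\begin{proposition}[Serial dependence]\label{prop:dep}
Let Assumption~\ref{ass:lin} hold, and let each $U_{it}$ be uniform.
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for each $i$, either $(U_{i1},\ldots,U_{iT})$ is
exchangeable, or the regressor path is random, integrable and independent of
the ranks, with $\E x_{it}$ constant over $t$. In the second case, let
Assumption~\ref{ass:lin} hold for almost every path and let expectations
average over paths. If $\E S(\cdot;\tau)$ has a unique zero, that zero lies in
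$[\inf\beta,\sup\beta]$.
\item There is a panel with $T=3$, exchangeable ranks and $\beta(v)=v$ in which
$\beta_T(1/3)=2/3$ and $\beta_T(2/3)=1/3$.
\end{enumerate}
\end{proposition}

The example in (ii) uses tied ranks, a device borrowed from the cusp model of
Chiang and Wu (2026, Appendix~G).

\section{Conclusion}\label{sec:concl}

With one regressor and independent ranks, the FEQR curve of a panel of any
length is the true curve read at monotonically displaced levels. Its signs,
turns and variation are therefore evidence about the true curve, and they can
be tested in finite samples. Among complete rank-score systems, none that
offers this guarantee is more informative.

Two questions remain. One is whether some forms of positive serial dependence,
such as Gaussian autoregressions, preserve the order. The other is whether a
system of fewer than $T-1$ rank equations, which Theorem~\ref{thm:finest} does
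not cover, can preserve it with a smaller bias.

\appendix
\section*{Appendix}

\section{An Example with Explicit Labels}\label{app:example}

Let the regressor path be $(1,0,\ldots,0)$ and let
$\alpha(v)=\beta(v)=-\log(1-v)$, so that the outcome is exponential with mean
two in the first period and mean one afterwards. The $j$th smallest of the
last $T-1$ outcomes is a sum of independent exponentials with rates
$T-1,\ldots,T-j$. For $b\geq0$, therefore,
\[
 \Prb\{1\notin J_j(b)\}=e^{-b/2}\prod_{k=T-j}^{T-1}\frac{k}{k+1/2}.
\]
The mean score vanishes when this equals $1-j/T=\prod_{k=T-j}^{T-1}k/(k+1)$,
which gives
\[
 \phi(j/T)=1-\prod_{k=T-j}^{T-1}\Bigl(\frac{2k+1}{2k+2}\Bigr)^2 .
\]
With $T=4$, FEQR at levels $0.25$, $0.5$ and $0.75$ estimates the true slopes
at $0.234$, $0.468$ and $0.701$.

\section{Proofs for Section~\ref{sec:theory}}

\subsection{A Pathwise Identity for the Score}

Fix an individual and drop $i$. Let $F_h$ be the distribution function of
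$y_h$. By Assumption~\ref{ass:lin}, it is continuous and
\begin{equation}\label{eq:sign}
 F_h(y)-v\text{ has the sign of }y-Q_h(v),\qquad y\in\R,\ v\in(0,1).
\end{equation}
For a pair $(s,t)$ with $x_s>x_t$, let $\ell_{st}$ be the line through
$(x_s,y_s)$ and $(x_t,y_t)$, and let $B_{st}$ be its slope. For
$h=1,\ldots,T$, put $p_h=F_h\{\ell_{st}(x_h)\}$, so that $p_s=U_s$ and
$p_t=U_t$. Define
\begin{gather*}
 \bp_{st}=(p_h)_{h\neq s,t},\qquad
 I_{st}=(0,1)\cap\bigl[\min_{h\leq T}p_h,\max_{h\leq T}p_h\bigr],\\
 \chi_{st}(b)=\ind(B_{st}>b)-\ind(U_s>U_t).
\end{gather*}
These depend only on $(U_s,U_t)$, and $\chi_{st}$ is non-increasing. Let
$\nu_{st}=\#\{h\neq s,t:U_h<p_h\}$ be the number of observations below
$\ell_{st}$. Let $J_j^\circ$ be the set of the $j$ periods with the smallest
latent ranks, and put $S_j^\circ=\sum_{t\in J_j^\circ}(\bar x-x_t)$.

\begin{lemma}[Pathwise identity]\label{lem:identity}
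Under Assumptions~\ref{ass:lin} and~\ref{ass:iid}, almost surely,
\begin{equation}\label{eq:vanish}
 \chi_{st}\{\beta(v)\}=0\qquad\text{for every }v\in I_{st},
\end{equation}
and, for all $b$ and $1\leq j\leq T-1$, the score of the individual is
\begin{equation}\label{eq:path}
 S_j(b)=S_j^\circ+\sum_{x_s>x_t}(x_s-x_t)\ind(\nu_{st}=j-1)\chi_{st}(b).
\end{equation}
Consequently, with the index $i$ restored,
\begin{equation}\label{eq:mean}
 g_j(b)=\sum_{i=1}^n\sum_{x_{is}>x_{it}}(x_{is}-x_{it})\,
 \E\{\pi_{j-1}(\bp_{ist})\chi_{ist}(b)\}.
\end{equation}
\end{lemma}

\begin{proof}
Almost surely, the ranks are distinct and no line $\ell_{st}$ contains a third
observation. We work on this event.

Suppose that $B_{st}=\beta(v)$ for some $v\in I_{st}$. Then
$\ell_{st}(x_h)-Q_h(v)$ does not depend on $h$, so by \eqref{eq:sign} all the
$p_h-v$ have the same sign. As $v\in I_{st}$, they are all zero, which
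contradicts $U_s\neq U_t$. Hence the continuous function $B_{st}-\beta$ has a
constant non-zero sign on the interval $I_{st}$. At $U_t\in I_{st}$,
\[
 (x_s-x_t)\{B_{st}-\beta(U_t)\}=Q_s(U_s)-Q_s(U_t),
\]
so this sign is that of $U_s-U_t$. This proves \eqref{eq:vanish}.

Residuals with equal regressors never change order. If $x_s>x_t$, then
$R_s(b)-R_t(b)=(x_s-x_t)(B_{st}-b)$, so the two change order at $b=B_{st}$,
where exactly $\nu_{st}$ residuals are smaller. The set $J_j$ is affected only
if $\nu_{st}=j-1$. In that case $s$ replaces $t$, and $S_j$ falls by
$x_s-x_t$. With our rule for ties, it follows that, for all $b$ and $b'$,
\begin{equation}\label{eq:jumps}
 S_j(b)-S_j(b')=\sum_{x_s>x_t}(x_s-x_t)\ind(\nu_{st}=j-1)
 \{\chi_{st}(b)-\chi_{st}(b')\}.
\end{equation}

Take $V$ strictly between the $j$th and $(j+1)$th smallest ranks, and put
$b'=\beta(V)$. Since $R_h(b')-\alpha(V)=Q_h(U_h)-Q_h(V)$, we have
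$J_j(b')=J_j^\circ$. Moreover, $\nu_{st}=j-1$ implies $V\in I_{st}$. Indeed,
if $V$ exceeded every $p_h$, the $j+1$ observations on or below $\ell_{st}$
would have ranks below $V$. If $V$ were smaller than every $p_h$, the $j$
observations with ranks below $V$ would lie strictly below $\ell_{st}$. By
\eqref{eq:vanish}, the terms $\chi_{st}(b')$ therefore drop out of
\eqref{eq:jumps}, which gives \eqref{eq:path}.

Finally, $J_j^\circ$ is a uniformly distributed subset of size $j$, so
$\E S_j^\circ=0$, and
$\Prb(\nu_{st}=j-1\mid U_s,U_t)=\pi_{j-1}(\bp_{st})$.
\end{proof}

We shall use the following consequence of continuity:
\begin{equation}\label{eq:near}
 \text{as }(U_s,U_t)\to(v,v)\in(0,1)^2,\qquad
 B_{st}\to\beta(v)\ \text{ and }\ p_h\to v\text{ for all }h.
\end{equation}
In every neighbourhood of $(v,v)$, both orders of $U_s$ and $U_t$ have
positive probability.

\subsection{Zeros of the Mean Score}

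Let $\mathcal G$ be the set of combinations of $g_1,\ldots,g_{T-1}$ whose
coefficients are non-negative and not all zero.

\begin{lemma}[Zeros]\label{lem:zero}
Each $g\in\mathcal G$ is continuous and non-increasing and has exactly one
zero, which is a value of $\beta$. For $g,\tilde g\in\mathcal G$, the zero of
$(1-r)g+r\tilde g$ is continuous and monotone in $r\in[0,1]$.
\end{lemma}

\begin{proof}
Continuity and monotonicity follow from \eqref{eq:mean}, because $B_{st}$ has
no atoms. By \eqref{eq:near}, every $\pi_{j-1}(\bp_{st})$ is positive near the
diagonal. Since $\chi_{st}(-\infty)=\ind(U_s<U_t)$ and
$\chi_{st}(\infty)=-\ind(U_s>U_t)$, we get $g(-\infty)>0>g(\infty)$, so a zero
exists.

If $\beta>b$ everywhere, then $\chi_{st}(b)\geq\chi_{st}\{\beta(U_t)\}=0$,
with value one near the diagonal when $U_s<U_t$. Hence $g(b)>0$. Likewise,
$g(b)<0$ if $\beta<b$ everywhere. Every zero is thus a value of $\beta$. If
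$b'<b''$ were two zeros, some $\beta(v)$ would lie strictly between them, and
\eqref{eq:near} would give $g(b')>g(b'')$.

The last claim is trivial if $g$ and $\tilde g$ have the same zero. Otherwise,
between their zeros, $g/(g-\tilde g)$ is continuous and runs from $0$ to $1$
within $[0,1]$. It is injective by the uniqueness just proved. Its inverse,
which gives the zero as a function of $r$, is continuous and monotone.
\end{proof}

\subsection{A Sign Lemma for Poisson--Binomial Probabilities}

\begin{lemma}[Sign certificate]\label{lem:sign}
Let $m\geq2$, let $0\leq k_1<\cdots<k_m\leq N$ be integers, let
$0=v_0<v_1<\cdots<v_m=1$, and let $\sigma_1,\ldots,\sigma_m\in\{-1,1\}$
alternate. There are constants $c_1,\ldots,c_m$ such that the functions
$A_l=c_l\pi_{k_l}$ satisfy, for $L=1,\ldots,m$:
\begin{enumerate}[label=(\roman*)]
\item $\sigma_L\sum_{l=1}^mA_l\geq0$ on $[v_{L-1},v_L]^N$, strictly in the
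interior;
\item $\sigma_L\sum_{l\leq L}A_l\geq0$ on $[v_{L-1},1]^N$;
\item $\sigma_L\sum_{l\geq L}A_l\geq0$ on $[0,v_L]^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\pi_k$ is symmetric and affine in every argument; it is the polar form of
a Bernstein polynomial (Ramshaw, 1989). The value of such a function in a cube
is a convex combination of its values at the vertices, with positive weights
in the interior. It therefore suffices to examine vertices.

\emph{Step 1: the constants.} Put $z_l=v_l/(1-v_l)$, so that $z_0=0$ and
$z_m=\infty$. Some non-zero polynomial $P(z)=\sum_ld_lz^{k_l}$ vanishes at
$z_1,\ldots,z_{m-1}$. By Descartes' rule of signs, the $d_l$ are non-zero and
alternate, and these are the only positive zeros and are simple. Choose the
sign of $P$ so that $\sigma_ld_l>0$. Then $P$ has the sign of its $L$th term
on $(z_{L-1},z_L)$. We call a polynomial \emph{extremal} if, like $P$, it has
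one more term than it has distinct positive zeros.

Set $c_l=d_l/\binom N{k_l}$ and $A=\sum_lA_l$. Then
$A(v,\ldots,v)=(1-v)^NP\{v/(1-v)\}$, which has sign $\sigma_L$ on
$(v_{L-1},v_L)$.

\emph{Step 2: part (i).} This is the classical subdivision argument. For an
interval $[a,b]$, list the values of $A$ at the vertices of $[a,b]^N$ with
$k=0,\ldots,N$ coordinates equal to $b$. They are the Bernstein coefficients
of $v\mapsto A(v,\ldots,v)$ on $[a,b]$. The first and last non-zero entries
thus have the signs of this polynomial just inside $a$ and $b$. For $[0,1]$,
the non-zero entries are $c_1,\ldots,c_m$, with $m-1$ sign changes.

When an interval is cut in two, de Casteljau's algorithm produces the two
lists, placed end to end, by inserting convex combinations of neighbouring
entries and deleting entries. Neither operation adds a sign change. The lists
of the $m$ intervals $[v_{L-1},v_L]$, placed end to end, therefore have at
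most $m-1$ sign changes. The non-zero entries of the $L$th list begin and end
with sign $\sigma_L$, so $m-1$ changes occur between lists. None can occur
within a list, which proves (i).

\emph{Step 3: heads and tails of an extremal polynomial.} Let
$H_L(z)=\sum_{l\leq L}d_lz^{k_l}$ and $G_L(z)=\sum_{l\geq L}d_lz^{k_l}$, with
$G_{m+1}=0$. We show, for all extremal polynomials and by induction on the
degree, that
\begin{equation}\label{eq:heads}
 \sigma_LH_L^{(k)}(z)\geq0\quad(k\geq0,\ z\geq z_{L-1}),\qquad
 \sigma_LG_L(z)\geq0\quad(0\leq z\leq z_L).
\end{equation}
For $L=1$ this is clear, because $H_1$ is a monomial and $G_1=P$. In
particular, it holds for polynomials with one term.

Let $m\geq2$. By Rolle's theorem, $P'$ has a zero $z_l'\in(z_{l-1},z_l)$ for
$2\leq l\leq m-1$, and also for $l=1$ if $k_1>0$. If $k_1=0$, the first term
disappears on differentiation, and we put $z_1'=0$. Put $z_m'=\infty$. In both
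cases $P'$ is extremal. For $L\geq2$, the derivative of the $L$th term of $P$
corresponds to the interval $(z'_{L-1},z'_L)$, and
$z'_{L-1}\leq z_{L-1}\leq z'_L$.

For $L\geq2$, the induction hypothesis now gives the first claim in
\eqref{eq:heads} for $k\geq1$. It also gives $\sigma_LG_L'\geq0$ on
$[0,z_{L-1}]$. Since $G_L(0)=0$, we get $\sigma_LG_L\geq0$ on $[0,z_{L-1}]$.
Using this with $L+1$ in place of $L$, together with $P(z_{L-1})=0$, we obtain
\[
 \sigma_LH_L(z_{L-1})=-\sigma_LG_{L+1}(z_{L-1})\geq0 .
\]
With the case $k=1$, this yields the first claim for $k=0$. Finally, on
$[z_{L-1},z_L]$, $\sigma_LG_L=\sigma_LP+\sigma_{L-1}H_{L-1}\geq0$. This
completes the induction.

\emph{Step 4: parts (ii) and (iii).} Let $v=v_{L-1}$. At a vertex of $[v,1]^N$
with $k$ coordinates equal to one, $\pi_e$ equals
$\binom{N-k}{e-k}v^{e-k}(1-v)^{N-e}$ for $e\geq k$ and zero for $e<k$. At that
vertex, therefore,
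\[
 \sum_{l\leq L}A_l=\frac{(N-k)!}{N!}(1-v)^{N-k}H_L^{(k)}(z_{L-1}),
\]
and \eqref{eq:heads} gives (ii). Exchanging successes and failures replaces
$\bp$ by $1-\bp$, $k_l$ by $N-k_l$ and $P$ by the extremal polynomial
$z^NP(1/z)$. It reverses the order of the terms and keeps the $c_l$, so it
turns (ii) into (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Steps 1--3 show that $\beta_T(j/T)$, $j=1,\ldots,T-1$, is traced by $\beta$.

\emph{Step 1: a shortest counterexample.} Suppose not, and take a shortest
subsequence $b_l=\beta_T(j_l/T)$, $j_1<\cdots<j_m$, that is not traced. By
Lemma~\ref{lem:zero}, $m\geq2$. No two consecutive terms are equal, and no term
lies between its two neighbours. Otherwise we could delete that term, trace
the rest and reinsert it by the intermediate value theorem. Hence there are
alternating signs with
\begin{equation}\label{eq:zigzag}
 \sigma_l(b_{l\pm1}-b_l)>0\qquad\text{whenever the index is in range.}
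\end{equation}

By minimality, $b_2,\ldots,b_m$ is traced at some points
$u_2\leq\cdots\leq u_m$. Then $\beta\neq b_1$ on $(0,u_2]$, so there is a first
point $v_1>u_2$ with $\beta(v_1)=b_1$. For $2\leq l\leq m-1$, let $v_l$ be the
first point after $v_{l-1}$ with $\beta(v_l)=b_l$. These points exist because
$b_1,\ldots,b_{m-1}$ is traced and, by induction, $v_l$ is no later than the
$l$th point of any tracing. After $v_{m-1}$, $\beta$ never equals $b_m$. With
$v_0=0$ and $v_m=1$, we conclude that
\begin{equation}\label{eq:blocks}
 \sigma_l\{\beta(v)-b_l\}>0\quad\text{for }v\in(v_{l-1},v_l),\qquad
 l=1,\ldots,m.
\end{equation}
The sign is read off at $u_2$ for $l=1$ and at $v_{l-1}$ for $l\geq2$.

\emph{Step 2: a pointwise inequality.} Apply Lemma~\ref{lem:sign} with
$N=T-2$ and $k_l=j_l-1$. Fix an individual, a pair $(s,t)$ and a realisation
for which \eqref{eq:vanish} holds. Write $A_l=A_l(\bp_{st})$,
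$\chi_l=\chi_{st}(b_l)$ and $I=I_{st}$, and let $\underline p$ and
$\overline p$ be the minimum and maximum of $p_1,\ldots,p_T$. Let $L_0\geq1$
be the smallest index with $v_{L_0}\geq\underline p$. Summation by parts gives
\begin{equation}\label{eq:abel}
 \sum_{l=1}^mA_l\chi_l=\chi_{L_0}\sum_{l=1}^mA_l
 +\sum_{L<L_0}(\chi_L-\chi_{L+1})\sum_{l\leq L}A_l
 +\sum_{L>L_0}(\chi_L-\chi_{L-1})\sum_{l\geq L}A_l .
\end{equation}
Since $\chi_{st}$ is non-increasing, \eqref{eq:zigzag} gives
$\sigma_L(\chi_L-\chi_{L\pm1})\geq0$. Also, $\chi_l=0$ whenever $v_l\in I$, by
\eqref{eq:vanish}. We check that every term on the right of \eqref{eq:abel} is
non-negative.
\begin{itemize}
\item If $L<L_0$, then $\underline p\geq v_{L-1}$, and
Lemma~\ref{lem:sign}(ii) applies.
\item If $L>L_0$ and $\overline p\leq v_L$, Lemma~\ref{lem:sign}(iii) applies.
If $L>L_0$ and $\overline p>v_L$, then $v_{L-1}$ and $v_L$ both lie in $I$,
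and the term is zero.
\item If $v_{L_0}\in I$, the first term is zero. Otherwise
$I\subseteq(v_{L_0-1},v_{L_0})$. Then \eqref{eq:vanish} and \eqref{eq:blocks},
at any $v\in I$, give $\sigma_{L_0}\chi_{L_0}\geq0$, and
Lemma~\ref{lem:sign}(i) applies.
\end{itemize}

\emph{Step 3: contradiction.} Fix $v\in(0,v_1)$. Consider the event that
$(U_s,U_t)$ is close to $(v,v)$ and $\sigma_1(U_t-U_s)>0$, which has positive
probability. On it, by \eqref{eq:near} and \eqref{eq:blocks}, all $p_h$ lie in
$(0,v_1)$ and $\sigma_1(B_{st}-b_1)>0$. Thus $L_0=1$ and $\chi_1=\sigma_1$,
and the first term in \eqref{eq:abel} is strictly positive. By
\eqref{eq:mean},
\[
 \sum_{l=1}^mc_l\,g_{j_l}(b_l)>0 .
\]
This is impossible, because $g_{j_l}(b_l)=0$ for every $l$.

\emph{Step 4: all quantile levels.} We now have points
$v_1^*\leq\cdots\leq v_{T-1}^*$ with $\beta(v_j^*)=\beta_T(j/T)$. Put
$\phi=v_1^*$ on $(0,1/T)$ and $\phi=v_{T-1}^*$ on $[1-1/T,1)$, where $\beta_T$
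is constant. For $j/T\leq\tau<(j+1)/T$ and $1\leq j\leq T-2$, put
\[
 \phi(\tau)=\min\{v\geq v_j^*:\beta(v)=\beta_T(\tau)\}.
\]
On this interval, $\beta_T$ moves monotonically from $\beta(v_j^*)$ towards
$\beta(v_{j+1}^*)$, by Lemma~\ref{lem:zero}. The intermediate value theorem
shows that $\phi$ is well defined there, non-decreasing and at most
$v_{j+1}^*$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The examples with independent ranks all come from one family of panels.

\begin{lemma}[Panels with dispersed outcomes]\label{lem:steep}
Let $\beta$ be Lipschitz and $w$ positive and continuous on $[0,1]$. Consider
one individual with regressor path $(1,0,\ldots,0)$ and
$\alpha(v)=\lambda\int_0^vdu/w(u)$, under Assumption~\ref{ass:iid}. Then
Assumption~\ref{ass:lin} holds for large $\lambda$ and, for every $b$,
\[
 \lambda g_j(b)\longrightarrow\int_0^1\{\beta(v)-b\}\kappa_j(v)w(v)\,dv
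 \qquad\text{as }\lambda\to\infty .
\]
Consequently, let $\mu$ be a finite measure on $[0,1]$, and take finitely many
real combinations $\kappa=\sum_j\gamma_j\kappa_j$ with $\int\kappa\,d\mu\neq0$.
There is a single panel with slope curve $\beta$ in which each corresponding
$\sum_j\gamma_jg_j$ has a zero as close as desired to
$\int\beta\kappa\,d\mu/\int\kappa\,d\mu$.
\end{lemma}

\begin{proof}
The function $\alpha+\beta$ is strictly increasing once $\lambda/\max w$
exceeds the Lipschitz constant of $\beta$. Let $F$ be the distribution function
of $\alpha(U_2)$, and put $\tilde v=F\{\alpha(v)+\beta(v)-b\}$. Given $U_1=v$,
the first period is in $J_j(b)$ when the $j$th smallest of the other $T-1$
ranks exceeds $\tilde v$, which has probability $\int_{\tilde v}^1\kappa_j$.
Since $\int_0^1(\int_v^1\kappa_j)\,dv=j/T$,
\[
 g_j(b)=\frac jT-\Prb\{1\in J_j(b)\}
 =\int_0^1\int_v^{\tilde v}\kappa_j(u)\,du\,dv .
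\]
For $v\in(0,1)$, $\lambda(\tilde v-v)\to w(v)\{\beta(v)-b\}$, and
$\lambda|\tilde v-v|\leq|\beta(v)-b|\max w$. Dominated convergence gives the
limit. For $d\mu=w\,dv$, the limit of $\lambda\sum_j\gamma_jg_j$ is affine in
$b$ and changes sign at the stated ratio, so the intermediate value theorem
gives a nearby zero. A general $\mu$ is a weak limit of such measures.
\end{proof}

For $K>1$ and $l=1,\ldots,T-1$, define $u_l$ by $u_l/(1-u_l)=K^{2l}$. Let $\mu$
put mass $K^{2l-l^2}(1-u_l)^{2-T}$ at $u_l$, and let $\psi$ be a piecewise
linear increasing bijection with $\psi(u_l)=v_l$. As a function of $l$,
$\kappa_j(u_l)\mu(\{u_l\})$ is proportional to $K^{-(l-j)^2}$. With
$\beta=f\circ\psi$, therefore,
\[
 \frac{\int\beta\kappa_j\,d\mu}{\int\kappa_j\,d\mu}
 =\frac{\sum_lK^{-(l-j)^2}f(v_l)}{\sum_lK^{-(l-j)^2}}\longrightarrow f(v_j)
 \qquad\text{as }K\to\infty .
\]
Fix a large $K$ and apply Lemma~\ref{lem:steep}. \qed

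\section{Proofs for Section~\ref{sec:inference}}

\subsection{Proof of Theorem~\ref{thm:finest}}

We use two published results.
\begin{enumerate}[label=(\alph*)]
\item Every non-singular totally non-negative matrix is a product of positive
diagonal matrices and matrices that add a non-negative multiple of one row to
an adjacent row (Whitney, 1952; Loewner, 1955).
\item Let $q_0,\ldots,q_N$ be a basis of the polynomials of degree at most $N$
such that $(q_k(u_l))_{k,l}$ is totally non-negative for all increasing
sequences $(u_l)$ in $[0,1]$. Then the matrix of coefficients of the $q_k$ in
the Bernstein basis $\binom Nev^e(1-v)^{N-e}$, $e=0,\ldots,N$, is totally
non-negative. This is the B-basis property of the Bernstein basis (Carnicer
and Pe\~na, 1993, 1994).
\end{enumerate}

\emph{Sufficiency.} The zeros of $g_1,\ldots,g_{T-1}$ are traced by $\beta_T$.
Apply the factors in (a) one at a time. The functions stay in $\mathcal G$. By
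Lemma~\ref{lem:zero}, each factor moves at most one zero, to a point between
its old position and an adjacent zero in the sequence. As $\beta_T$ is
continuous, the sequence is still traced by $\beta_T$. By
Theorem~\ref{thm:main}, it is then traced by $\beta$.

\emph{Necessity.} Let $\Lambda$ be faithful and put
$\tilde\kappa_k=\sum_j\Lambda_{kj}\kappa_j$. By our normalisation,
$\tilde\kappa_k(u)>0$ for small $u>0$. Suppose that $\tilde\kappa_k(u')<0$ for
some $u'$. Let $\mu$ have atoms at $u$ and $u'$ that contribute $2$ and $-1$
to $\int\tilde\kappa_k\,d\mu$, and let $\beta$ be Lipschitz with values in
$[0,1]$, $\beta(u)=0$ and $\beta(u')=1$. Lemma~\ref{lem:steep} gives a zero of
$\tilde g_k$ near $-1$, which is not a value of $\beta$. Hence
$\tilde\kappa_k\geq0$.

We show by induction on $q$ that every matrix
$W=(\tilde\kappa_{k_a}(u_l))_{a,l\leq q}$, with increasing $k_a$ and $u_l$, has
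$\det W\geq0$. The case $q=1$ has just been settled. By continuity, we may
assume that the $u_l$ lie in $(0,1)$ and avoid the zeros of all the
$\tilde\kappa_k$. We may also assume that $\det W\neq0$. Solve
$W\xi=(1,-1,1,\ldots)'$. Let $\beta$ interpolate the points $(u_l,\xi_l)$
linearly and be constant outside $[u_1,u_q]$, and let $\mu$ put unit mass at
each $u_l$. By Lemma~\ref{lem:steep}, in some panel the functions
$\tilde g_{k_1},\ldots,\tilde g_{k_q}$ have zeros with signs $+,-,+,\ldots$.
By faithfulness, $\beta$ takes these $q$ signs in this order. Each maximal
interval on which $\beta$ is positive, or negative, contains one of the $q$
nodes, so $\xi_1>0$. Cramer's rule gives
\[
 \xi_1\det W=\sum_{a=1}^q\det W_{(a)},
\]
where $W_{(a)}$ omits row $a$ and the first column. The right-hand side is
non-negative by the induction hypothesis, so $\det W>0$.

The $\kappa_j$ are $T-1$ times the Bernstein basis of degree $T-2$, and the
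$\tilde\kappa_k$ form a basis because $\Lambda$ is non-singular. By (b),
$\Lambda$ is totally non-negative. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}

By Theorem~\ref{thm:finest}, the rescaled row is the law of an integer-valued
variable $Z$. The density $\tilde\kappa_k$ has mean $\E Z/T$ and second moment
$\E\{Z(Z+1)\}/\{T(T+1)\}$. If $\E Z=T\tau$, its variance is
$\{T\tau(1-\tau)+\operatorname{Var}Z\}/\{T(T+1)\}$. With
$j=\lfloor T\tau\rfloor$, the inequality $\E(Z-j)(Z-j-1)\geq0$ gives
$\operatorname{Var}Z\geq r(1-r)$, with equality for the FEQR weights. \qed

\subsection{Proof of Proposition~\ref{prop:spj}}

Take two individuals with $\alpha_i(v)=\lambda v$. The regressor equals one in
the first period for one individual and in the last period for the other, and
is zero otherwise. An individual with a constant regressor has score zero, so
Lemma~\ref{lem:steep} with $w\equiv1$ applies to the full panel and to each
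half. As $\lambda\to\infty$, the split-panel estimand tends to
$\int\beta\,(2\kappa^{T}-\kappa^{T/2})$. Here $\kappa^T$ is the density
proportional to $(1-r)\kappa_j+r\kappa_{j+1}$, with $T\tau=j+r$ and
$\kappa_0=\kappa_T=0$, and $\kappa^{T/2}$ is its analogue for $T/2$ periods.

If $\tau\leq1/2$, then $\kappa^T$ vanishes at one to order at least $T/2-1$,
whereas $\kappa^{T/2}$ has degree at most $T/2-2$. Hence
$2\kappa^T-\kappa^{T/2}<0$ on some interval $(u,1)$. Take
$\beta(v)=\max(v-u,0)+\epsilon(1+v)$ with $\epsilon>0$ small. If $\tau>1/2$,
the same holds on some $(0,u)$, and we take
$\beta(v)=\max(u-v,0)+\epsilon(2-v)$. For $\beta(v)=v^2$, $T=4$ and
$\tau=1/4$, the limit is $2/10-1/3=-2/15$. \qed

\subsection{Proof of Theorem~\ref{thm:band}}

Fix all ranks except $U_{it}$. The set $J_{ij}(b)$ consists of the $j-1$ lowest
of the other periods together with either $t$ or the $j$th lowest of them.
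Changing $U_{it}$ therefore changes $S_j(b)$, and hence $S(b;\tau)$, by at most
$\max_s|x_{it}-x_{is}|$. The bounded differences inequality (McDiarmid, 1989)
gives, for non-random $b$, for $a>0$ and for either sign,
\begin{equation}\label{eq:mcd}
 \Prb\bigl[\pm\{S(b;\tau)-\E S(b;\tau)\}\geq a\bigr]\leq e^{-2a^2/D^2}.
\end{equation}
Take $\tau=j/T$, $b=\beta_T(j/T)$ and $a=c_\delta$. By a union bound,
$|S_j\{\beta_T(j/T)\}|\leq c_\delta$ for all $j$ with probability at least
$1-\delta$. On this event, $\underline b_j\leq\beta_T(j/T)\leq\overline b_j$,
and Theorem~\ref{thm:main} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We may take $a_i=0$. We may also take $\tau\in[1/T,1-1/T]$, because outside
this interval the score is a positive multiple of $S_1$ or $S_{T-1}$. Every
$S_j$ with positive weight in $S(\cdot;\tau)$ then has
$\min(j,T-j)\geq\epsilon T/2$.

\emph{Step 1: the estimand is bounded.} For all $a$ and $b$,
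\[
 |b|\sum_t(x_{it}-\bar x_i)^2=\Bigl|\sum_t(x_{it}-\bar x_i)(a+x_{it}b)\Bigr|
 \leq2M\sum_t|a+x_{it}b| .
\]
Since $\rho_\tau(u)\geq\epsilon|u|$, it follows that
$\E\mathbb M(b;\tau)\geq\epsilon nT\{|b|/(2M^2)-M\}$, whereas
$\E\mathbb M(0;\tau)\leq MnT$. The estimand minimises $\E\mathbb M(\cdot;\tau)$,
so $|\beta_T(\tau)|\leq K_0:=2M^3(1+1/\epsilon)$.

\emph{Step 2: the slope of the mean score.} Let $f_h$ be the density of $y_h$
for a given individual. Take expectations in \eqref{eq:jumps} and change
variables from $(y_s,y_t)$ to the intercept and slope of $\ell_{st}$. The
contribution of the individual to $g_j(b')-g_j(b'')$, for $b'<b''$, is
\[
 \sum_{x_s>x_t}(x_s-x_t)^2\int_{b'}^{b''}\!\!\int_\R
 f_s(a+x_sb)f_t(a+x_tb)\,\Prb\{\nu(a,b)=j-1\}\,da\,db,
\]
where $\nu(a,b)=\#\{h\neq s,t:R_h(b)\leq a\}$.

Let $|b|\leq K_0+1$. Choose $K$, depending only on $M$ and $\epsilon$, so that
$\Prb\{|R_h(b)|\geq K\}\leq\epsilon/8$. By Markov's inequality, the events
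$\nu(-K,b)\geq j$ and $\nu(K,b)\leq j-2$ each have probability at most $1/4$.
With probability at least $1/2$, therefore, there is a first point
$Z\in[-K,K]$ at which $\nu(\cdot,b)=j-1$. Given $Z$ and the set of periods
whose residuals exceed $Z$, these residuals are independent, with their laws
conditioned on exceeding $Z$. Their hazard rates on $[-K,K+1]$ are at most
$M/c_{K'}$, where $K'=K+2+M(K_0+1)$. So none falls in $(Z,Z+1/T]$ with
conditional probability at least $e^{-M/c_{K'}}$. Hence
\[
 \int_{-K}^{K+1}\Prb\{\nu(a,b)=j-1\}\,da\geq\frac{e^{-M/c_{K'}}}{2T}.
\]
On this range, both densities are at least $c_{K'}$. Moreover,
$T^{-1}\sum_{x_s>x_t}(x_s-x_t)^2=\sum_t(x_t-\bar x)^2$. Summing over
individuals gives, with $c_*=c_{K'}^2e^{-M/c_{K'}}/(2M)$,
\begin{equation}\label{eq:slope}
 g_j(b')-g_j(b'')\geq c_*nT(b''-b'),\qquad -K_0-1\leq b'<b''\leq K_0+1 .
\end{equation}

\emph{Step 3: concentration.} If $\widehat\beta(\tau)>\beta_T(\tau)+u$, then
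$S\{\beta_T(\tau)+u;\tau\}\geq0$ by convexity. By \eqref{eq:slope}, this score
has mean at most $-c_*nTu$. The other direction is symmetric. As
$D^2\leq4M^2nT$, \eqref{eq:mcd} proves the first claim.

For the second, put $u=2c_\delta/(c_*nT)$, which is at most $\eta$ for a
suitable $C$. If $\overline b_j>\beta_T(j/T)+u$, then
$S_j\{\beta_T(j/T)+u\}\geq-c_\delta$, while its mean is at most $-2c_\delta$.
By \eqref{eq:mcd}, this has probability at most $\delta/\{2(T-1)\}$. The lower
endpoint is treated in the same way, and a union bound finishes the proof.
\qed

\section{Proofs for Section~\ref{sec:dep}}

\emph{Part (i) of Proposition~\ref{prop:dep}.} Fix an individual. Define
$J_j^\circ$ as before, breaking ties among the ranks uniformly at random, and
let $V$ be the $j$th smallest rank. At the slope $\beta(V)$, the residuals in
$J_j^\circ$ are at most $\alpha(V)$ and the others are at least $\alpha(V)$.
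Thus $-S_j^\circ$ is a subgradient at $\beta(V)$ of the individual's criterion
at level $j/T$. By convexity, $S_{ij}(b)\geq S_j^\circ$ for $b<\inf\beta$ and
$S_{ij}(b)\leq S_j^\circ$ for $b>\sup\beta$.

In both cases of the proposition, $\E S_j^\circ=0$: either $J_j^\circ$ is
uniformly distributed, or it is independent of the centred variables
$\bar x-x_t$. So the non-increasing function $\E S(\cdot;\tau)$ is non-negative
below $\inf\beta$ and non-positive above $\sup\beta$. A zero outside
$[\inf\beta,\sup\beta]$ would therefore not be unique.

\emph{Part (ii).} Take one individual with regressor path $(1,0,0)$,
$\alpha(v)=7v$ and $\beta(v)=v$. Let $Z$ be uniform on $(0,1)$. With
probability $1/2$ each, let the ranks be
\[
 \Bigl(\frac Z6,\ \frac16+\frac Z3,\ \frac16+\frac Z3\Bigr)
 \qquad\text{or}\qquad
 \Bigl(\frac12+\frac Z3,\ \frac12+\frac Z3,\ \frac56+\frac Z6\Bigr),
\]
assigned to the periods in uniformly random order. They are exchangeable, and
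each is uniform on $(0,1)$.

Let $b\in[0,1]$. Unequal ranks differ by at least $1/6$ and $|U_1-b|<1$, so
their residuals are ordered as the ranks are. If period one belongs to the tied
pair, with common rank $v$, its residual is the lower of the two exactly when
$v<b$, up to a null event. The first configuration thus contributes zero to
$g_1$, and the second contributes zero to $g_2$. The remaining contributions
are
\[
 g_1(b)=\frac16-\frac13\Prb\Bigl(\frac12+\frac Z3<b\Bigr),\qquad
 g_2(b)=\frac16-\frac13\Prb\Bigl(\frac16+\frac Z3<b\Bigr).
\]
Both mean scores are non-increasing on $\R$, so their unique zeros are $2/3$
and $1/3$. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J., V. Chernozhukov and I. Fern\'andez-Val (2006): ``Quantile
regression under misspecification, with an application to the U.S. wage
structure,'' \emph{Econometrica}, 74, 539--563.

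Arellano, M., A. Higgins and M. Weidner (2026): ``Quantile methods in large
panels with fixed effects,'' arXiv:2610.38665.

Carnicer, J. M. and J. M. Pe\~na (1993): ``Shape preserving representations
and optimality of the Bernstein basis,'' \emph{Advances in Computational
Mathematics}, 1, 173--196.

Carnicer, J. M. and J. M. Pe\~na (1994): ``Totally positive bases for shape
preserving curve design and optimality of B-splines,'' \emph{Computer Aided
Geometric Design}, 11, 633--654.

Chaudhuri, P. and J. S. Marron (2000): ``Scale space view of curve
estimation,'' \emph{Annals of Statistics}, 28, 408--428.

Chiang, H. D. and W. B. Wu (2026): ``Bias correction and inference for panel
quantile regression,'' arXiv:2610.36443.

de Chaisemartin, C. and X. D'Haultf{\oe}uille (2020): ``Two-way fixed effects
estimators with heterogeneous treatment effects,'' \emph{American Economic
Review}, 110, 2964--2996.

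Dhaene, G. and K. Jochmans (2015): ``Split-panel jackknife estimation of
fixed-effect models,'' \emph{Review of Economic Studies}, 82, 991--1030.

Donoho, D. L. (1988): ``One-sided inference about functionals of a density,''
\emph{Annals of Statistics}, 16, 1390--1420.

Galvao, A. F., J. Gu and S. Volgushev (2020): ``On the unbiased asymptotic
normality of quantile regression with fixed effects,'' \emph{Journal of
Econometrics}, 218, 178--215.

Galvao, A. F. and K. Kato (2016): ``Smoothed quantile regression for panel
data,'' \emph{Journal of Econometrics}, 193, 92--112.

Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar (2024): ``Contamination bias
in linear regressions,'' \emph{American Economic Review}, 114, 4015--4051.

Graham, B. S., J. Hahn and J. L. Powell (2009): ``The incidental parameter
problem in a non-differentiable panel data model,'' \emph{Economics Letters},
105, 181--182.

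Jaeckel, L. A. (1972): ``Estimating regression coefficients by minimizing the
dispersion of the residuals,'' \emph{Annals of Mathematical Statistics}, 43,
1449--1458.

Karlin, S. (1968): \emph{Total Positivity}, Stanford University Press.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012): ``Asymptotics for panel
quantile regression models with individual effects,'' \emph{Journal of
Econometrics}, 170, 76--91.

Khan, S. and E. Tamer (2026a): ``Stationary errors and quantile regression in
short panels,'' arXiv:2608.08750.

Khan, S. and E. Tamer (2026b): ``Identification in linear quantile panel
models,'' arXiv:2609.10925.

Koenker, R. (2004): ``Quantile regression for longitudinal data,''
\emph{Journal of Multivariate Analysis}, 91, 74--89.

Koenker, R. and G. Bassett (1978): ``Regression quantiles,''
\emph{Econometrica}, 46, 33--50.

Loewner, C. (1955): ``On totally positive matrices,'' \emph{Mathematische
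Zeitschrift}, 63, 338--340.

McDiarmid, C. (1989): ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.

Ramshaw, L. (1989): ``Blossoms are polar forms,'' \emph{Computer Aided
Geometric Design}, 6, 323--358.

Rosen, A. M. (2012): ``Set identification via quantile restrictions in short
panels,'' \emph{Journal of Econometrics}, 166, 127--137.

Schoenberg, I. J. (1959): ``On variation diminishing approximation methods,''
in \emph{On Numerical Approximation}, University of Wisconsin Press, 249--274.

Whitney, A. M. (1952): ``A reduction theorem for totally positive matrices,''
\emph{Journal d'Analyse Math\'ematique}, 2, 88--92.
\endgroup

\end{document}
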